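# On the Capacity and the Minimax Prediction Risk of Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung, Eldar and Görtz viewed dictionary learning (DL) as communication over a noncoherent fading channel whose input is the dictionary. They identified the mutual information of this channel as the key difficulty, and bounded it by giving the receiver side information. We determine the capacity of the channel itself for Bernoulli–Gaussian coefficients, up to subpolynomial factors, at high and low signal-to-noise ratio (SNR) and for polynomial sample sizes. We also determine the minimax Kullback–Leibler risk of predicting a new signal. The dictionary may have any number of atoms, with arbitrary coherence and arbitrary activation probabilities. For $N$ signals of dimension $m$, with $s$ out of $p$ equally likely atoms active on average and a fixed SNR $\gamma$ per active coefficient, the risk is
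$$m^{o(1)}\min\Big\{\frac{mp}{N},\ s\Big(\frac mN\Big)^{\min\{1/2,\,1/(1+\gamma)\}}\Big\}.$$
Thus large dictionaries obey a nonparametric rate which does not involve $p$ and whose exponent depends on the SNR. At polynomially small SNR the capacity becomes a staircase, with one step for each even cumulant. The main tools are two inequalities in Wasserstein space which reduce a superposition of many atoms to a single atom.

## I. Introduction

Large collections of signals are often summarized by writing each signal as a combination of a few prototypes, called atoms. In dictionary learning (DL) the atoms are unknown. One observes
$$y_i=Dx_i+n_i\in\mathbb R^m,\qquad i=1,\dots,N, \tag{1}$$
where the columns of $D\in\mathbb R^{m\times p}$ are the atoms, the vectors $x_i$ are sparse and unobserved, and $n_i$ is Gaussian noise. A rich dictionary has many atoms, most of them rare and many of them similar. We ask how much $N$ signals can reveal about such a dictionary, and how well they allow us to predict further signals.

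*Prior Art.* Jung, Eldar and Görtz [1] derived lower bounds on the minimax Frobenius risk of DL. They interpreted (1) as a fading channel with input $D$, and noted that its mutual information (MI) is hard to analyze because it involves divergences between Gaussian mixtures. They bounded the MI by revealing the coefficients or their supports. Both resulting bounds are linear in $N$.

Other work treats local recovery of incoherent dictionaries [2], Kronecker structure [3], the role of separation [4], and representation error [5]. For mixtures with one random atom per signal, [6] locates the noise level up to which revealing the labels is harmless.

Density estimation for Gaussian mixtures is well understood when the number of components is fixed [7] or the dimension is fixed [8], [9]. General bounds of order $N^{-1/2}$ are known under bounded density ratios [10]. These results do not determine the rate in (1), where the dimension grows and each signal may contain many atoms.

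In communications, the capacity under Rayleigh fading does not increase once $p$ exceeds $m$ [11]. Achievable degrees of freedom under sparse fading were studied in [12].

*Contribution.* We give an explicit *effective number of atoms* $K$ such that, up to factors $m^{o(1)}$,
$$\text{capacity}=mK,\qquad \text{minimax prediction risk}=mK/N .$$
For the capacity the two bounds differ only by powers of $\log m$, except in a narrow range of SNR. No reference dictionary, restricted isometry property or bound on $p$ is needed. To our knowledge, neither quantity had been characterized before.

Several ingredients are known. The exponent $\gamma/(1+\gamma)$ in our formula is the detection boundary of a scalar heteroscedastic mixture [13], and a related transition occurs for smoothed empirical measures [14]. We use Maurey's sampling method [15] and the Markov type of Wasserstein space [16], [17]. Comparing mixtures through moment tensors appears in [7], and replacing summands one at a time with Talagrand's inequality appears in [18]. Our task is to control many simultaneously active, possibly coherent atoms, even when the divergence per signal is large.

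Section II formulates the problem. Section III states the results, and Section IV proves them.

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\phi_v$ for the law $\mathcal N(0,vI)$ and its density. The Kullback–Leibler divergence is $\mathrm{KL}$ and the quadratic Wasserstein distance is $W_2$. Logarithms are natural. Throughout, an integer $B\ge2$ and a number $\delta\in(0,1]$ are fixed. The constants $c,C>0$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $B$ and $\delta$. All results are stated for $m\ge m_0(B,\delta)$.

## II. Problem Formulation

### A. Basic Setup

The columns of $Y=(y_1,\dots,y_N)$ are independent copies of
$$y=Dx+n,\qquad n\sim\phi_1,\qquad x_j=b_ja_j ,$$
where all $b_j$, $a_j$ and $n$ are independent. The indicator $b_j$ is Bernoulli with parameter $\theta_j\in[0,1]$. The amplitudes $a_j$ have a common law with mean zero and variance $\gamma$. As in [1], the distribution of $x$ is known. We denote the law of $y$ by $P_D$.

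The mean sparsity is $s=\sum_j\theta_j$. For unit-norm atoms, the SNR of [1] equals $s\gamma/m$. We assume
$$s\le m\le N\le m^B,\qquad \gamma\le m^B . \tag{2}$$
The number $p$ is finite but otherwise unrestricted.

The dictionary ranges over the set $\mathcal D$ of all matrices with columns $\|d_j\|\le1$. The activation probabilities enter our results through
$$\Phi(\tau)=\sum_{j=1}^p\min\{1,\tau\theta_j\}.$$
This function is nondecreasing. It satisfies $\Phi(\tau)\le s\tau$, and $\Phi(t\tau)\le t\Phi(\tau)$ for $t\ge1$.

### B. The minimax risk

On $\mathcal D$ the dictionary is not identifiable, so we judge a scheme by its prediction of a new signal. The minimax prediction risk is
$$R_N=\inf_{\widehat P}\ \sup_{D\in\mathcal D}\ \mathrm E\,\mathrm{KL}(P_D\|\widehat P),$$
where $\widehat P$ is any distribution computed from $Y$. This is the excess code length per signal caused by not knowing $D$. If $\widehat P$ is a prior convolved with $\phi_1$, the divergence is also half the excess denoising error of that prior, integrated over noise precisions in $(0,1)$ [19].

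### C. The dictionary channel

The capacity of (1) is
$$\mathcal C_N=\sup I(D;Y),$$
with the supremum over all distributions of $D$ on $\mathcal D$. It is the capacity per block of a real noncoherent channel with $p$ transmit antennas, $N$ receive antennas, coherence time $m$ and an energy constraint on each antenna. Requiring unit-norm columns would change little, since one additional coordinate completes every column to unit norm.

Columns of a dictionary in $\mathcal D$ can be shrunk or set to zero. Hence $\mathcal C_N$ and $R_N$ cannot increase when we scale down the amplitudes or delete columns.

We use two standard relations, cf. [20]. For any finite family $\mathcal Q$ of distributions,
$$\mathcal C_N\le\log|\mathcal Q|+N\sup_{D\in\mathcal D}\min_{Q\in\mathcal Q}\mathrm{KL}(P_D\|Q). \tag{3}$$
Moreover, for $N'\ge N$,
$$\frac{\mathcal C_{N'}-\mathcal C_N}{N'}\le R_N\le\frac{\mathcal C_N}{N}. \tag{4}$$
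The left inequality follows from the chain rule, because $I(D;y_{i+1}\mid y_1,\dots,y_i)\le R_N$ for $i\ge N$. For the right inequality, use the identity $\mathcal C_N=\inf_Q\sup_D\mathrm{KL}(P_D^{\otimes N}\|Q)$ of [21] and average the $N$ predictive distributions of $Q$.

## III. Bounds on the Capacity and the Minimax Risk for DL

### A. General Coefficients

Our first bound holds for every amplitude law and involves only a scalar divergence. Let $b$ be Bernoulli with parameter $\vartheta$, let $a$ be an amplitude, and let $z\sim\mathcal N(0,1)$, all independent. Define
$$J_\eta(\vartheta)=\mathrm{KL}\big(\mathrm{law}(ba+\sqrt{1-\eta}\,z)\,\big\|\,\mathcal N(0,1-\eta)\big).$$

**Theorem III.1.** *Assume (2). For every $\tau\ge1$ and $\eta\in[1/m,1/2]$,*
$$\mathcal C_N\lesssim 1+\Phi(\tau)\Big(m+\frac{N}{\eta}J_\eta(1/\tau)\Big)\log m .$$

Convexity gives $J_\eta(\vartheta)\le\vartheta\gamma$, which corresponds to revealing the coefficients. At fixed SNR, the true value of $J_\eta(\vartheta)$ can be smaller by a power of $\vartheta$.

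### B. Sparse Gaussian Coefficients

From now on $a_j\sim\mathcal N(0,\gamma)$. Put
$$\tau_\star=\min\{\gamma,m\}\,(N/m)^{\gamma/(1+\gamma)},\qquad \tau_k=\gamma^k\sqrt{N/m},$$
and define the effective number of atoms
$$K=\begin{cases}\min\{N,\ \Phi(\tau_\star)\},&\gamma\ge1,\\[1mm] \displaystyle\max_{k\ge1}\ \min\{m^{2k-1},\ \Phi(\tau_k)\},&\gamma\le1.\end{cases} \tag{5}$$
For $\gamma\le1$ we have $\Phi(\tau_k)\le\sqrt{mN}\le N$. Therefore $K\le N$, the maximum is attained at some $k\le B$, and the two expressions agree at $\gamma=1$.

**Theorem III.2.** *Assume (2). If $\gamma\ge1$ or $\gamma\le m^{-\delta}$, then*
$$\mathcal C_N\lesssim m(1+K)\log^3m .$$

This limits the number of atoms that can be found, however the dictionary is built from them.

**Corollary III.3.** *In the setting of Theorem III.2, let $D$ be any function of independent uniform unit vectors $u_1,\dots,u_M$. Suppose a scheme outputs at most $e^{m/16}$ unit vectors, and on average at least half of the $u_l$ have absolute inner product at least $1/2$ with one of them. Then $M\lesssim(1+K)\log^3m$.*

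### C. A converse

The bound of Theorem III.2 is attained.

**Theorem III.4.** *Assume (2) and $K\ge m^\delta$. If $\gamma\ge1$ or $\gamma\le m^{-\delta}$, then*
$$\mathcal C_N\gtrsim mK/\log^{13}m .$$

Our main result covers the whole range of $\gamma$ and includes the risk.

**Theorem III.5.** *Assume (2) and $K\ge m^\delta$. Then*
$$m^{1-\delta}K\ \le\ NR_N\ \le\ \mathcal C_N\ \le\ m^{1+\delta}K .$$

We describe some consequences, ignoring factors $m^{o(1)}$. Let $\beta=\min\{1/2,1/(1+\gamma)\}$. The first three items concern $\theta_j=s/p$, for which $\Phi(\tau)=\min\{p,s\tau\}$.

* **High SNR.** If $\gamma\ge\log m$, then $\mathcal C_N\approx\min\{mp,\,mN,\,Ns\gamma\}$. The term $Ns\gamma$ is the bound obtained by revealing the coefficients, so the method of [1] is sharp here.
* **Fixed SNR.** If $\gamma$ is fixed, then $\mathcal C_N\approx\min\{mp,\ ms(N/m)^{1-\beta}\}$, which gives the risk stated in the abstract. For large $p$, revealing the coefficients overestimates the information by the factor $(N/m)^\beta$.
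* **Low SNR.** If $\gamma\le m^{-\delta}$ and $p$ is large, then $\mathcal C_N\approx\max_k\min\{m^{2k},\ s\gamma^k\sqrt{mN}\}$. The capacity grows until the cumulant tensor of order $2k$ is exhausted. It then stays flat until the next tensor carries more information.
* **Power-law frequencies.** If $\theta_j=j^{-\kappa}$ with $\kappa>1$, $p\ge N$ and $\gamma$ is fixed, then $R_N\approx(m/N)^{1-(1-\beta)/\kappa}$. As $\gamma$ grows, the exponent tends to the value $1-1/\kappa$ known for noiseless memorization [22].

For $\gamma\ge1$ the capacity formula also holds in the exactly sparse Gaussian model of [1].

**Proposition III.6.** *Let $\gamma\ge1$, and let the support of $x$ be uniform over the subsets of size $s$. With $\Phi(\tau)=\min\{p,s\tau\}$, Theorems III.2 and III.4 remain valid, with $\log^4m$ in place of $\log^3m$.*

## IV. Proof of the Main Results

The upper bounds come from (3). We construct the approximating distributions in $W_2$, which obeys the triangle inequality and contracts under convolution. Part of the noise is held back to convert $W_2$ into divergence. The transport facts we need are collected in Lemma A.1. For the lower bounds we draw random atoms and test whether a given direction is one of them.

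The first lemma is an inequality of Efron–Stein type. It shows that the *squared* effects of independent changes add up.

**Lemma IV.1.** *Let $U=(U_1,\dots,U_r)$ have independent, finitely valued entries, and let $U^S$ denote $U$ with the entries in $S$ redrawn independently. Let $Q_u$ be distributions on $\mathbb R^m$ with finite second moments, and let $Q=\mathrm E\,Q_U$. For every $t\in\mathbb N$ there is a random set $S$, independent of $U$, with $\mathrm P\{j\in S\}\le e^{-t}$ for all $j$, such that*
$$\mathrm E\,W_2^2(Q,Q_U)\le2t\sum_{j=1}^r\mathrm E\,W_2^2(Q_U,Q_{U^{\{j\}}})+2\,\mathrm E\,W_2^2(Q_U,Q_{U^S}).$$

*Proof.* Starting from $U$, repeatedly choose a uniform coordinate and redraw it. This is a stationary reversible Markov chain. Let $V$ be its state after $tr$ steps. By Lemma A.1(d),
$$\mathrm E\,W_2^2(Q_U,Q_V)\le t\sum_j\mathrm E\,W_2^2(Q_U,Q_{U^{\{j\}}}).$$
Let $S$ be the set of coordinates never chosen. Then $\mathrm P\{j\in S\}\le e^{-t}$, and both $U$ and $V$ are independent of $S$. Every entry of $V^S$ has been redrawn, so $V^S$ is an independent copy of $U$. Convexity gives $\mathrm E\,W_2^2(Q,Q_U)\le\mathrm E\,W_2^2(Q_{V^S},Q_U)$. The triangle inequality through $Q_V$ completes the proof. ∎

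For a finite measure $\Lambda$ on $\mathbb R^m$, let $\mathrm{CP}(\Lambda)$ be the compound Poisson law with Lévy measure $\Lambda$. Its cumulant tensors are $\int z^{\otimes i}d\Lambda$. The next bound holds whether or not its right side is small.

**Lemma IV.2.** *For finite measures $\Lambda,\Lambda'$ with finite support,*
$$W_2^2\big(\mathrm{CP}(\Lambda)*\phi_{1/2},\ \mathrm{CP}(\Lambda')*\phi_{1/2}\big)\le4\sum_{i\ge1}\frac{2^i}{i!}\Big\|\int z^{\otimes i}\,d(\Lambda-\Lambda')\Big\|^2 .$$

*Proof.* Write $\phi=\phi_{1/2}$, and denote the sum on the right by $\Delta^2$. For a large integer $r$, put $\rho=(1-\Lambda(\mathbb R^m)/r)\delta_0+\Lambda/r$, where $\delta_0$ is the point mass at zero. Define $\rho'$ likewise. Then $\rho*\phi=f\phi$ and $\rho'*\phi=f'\phi$ with $f,f'\ge1/2$.

Let $h=f'-f$. Expanding the exponential in the identity $\int\phi(y-z)\phi(y-z')/\phi(y)\,dy=e^{2\langle z,z'\rangle}$ gives $\|h\|_{L^2(\phi)}=\Delta/r$.

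Leave the common mass $(\min\{f,f'\}-\frac12)\phi$ in place. The remaining measures are $(\frac12+h_-)\phi$ and $(\frac12+h_+)\phi$, and they have the same mass $w\ge1/2$. By Lemma A.1(c) and $\mathrm{KL}\le\chi^2$, each can be transported to $w\phi$ at squared cost at most $\mathrm{Var}_\phi(h_\pm)/w\le2\|h_\pm\|^2_{L^2(\phi)}$. Hence $W_2(\rho*\phi,\rho'*\phi)\le2\Delta/r$.

Replacing the $r$ factors one at a time yields $W_2(\rho^{*r}*\phi,\rho'^{*r}*\phi)\le2\Delta$. Let $r\to\infty$ and use the lower semicontinuity of $W_2$ under weak convergence. ∎

To apply this at low SNR, we match the moments of $x_j$ by a compound Poisson variable. Fix $k_0=\lceil(2B+4)/\delta\rceil$, so that
$$\gamma^{k_0}\le m^{-4}N^{-2}\quad\text{whenever }\gamma\le m^{-\delta}. \tag{6}$$
Let $c_k(\theta)$ be the $k$th cumulant of a Bernoulli($\theta$) variable. Then $c_1(\theta)=\theta$ and $c_k(\theta)=\theta(1+O(\theta))$ for $k\le k_0+1$. The cumulant of $x_j$ of order $2k$ is $(2k-1)!!\,c_k(\theta_j)\gamma^k$.

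Let $\zeta_1,\dots,\zeta_{k_0}$ be the positive nodes of the $2k_0$-point Gauss quadrature for $\mathcal N(0,1)$. The Vandermonde system
$$\sum_{i=1}^{k_0}\nu_i(\theta)\,\zeta_i^{2k}=(2k-1)!!\,\frac{c_k(\theta)}{\theta},\qquad k=1,\dots,k_0,$$
has a unique solution. As $\theta\to0$, it tends to twice the quadrature weights, which are positive. We can therefore fix $\theta_0>0$ such that, for $\theta\le\theta_0$, the $\nu_i(\theta)$ are positive and bounded, and
$$c_k(\theta)/\theta\in[1/2,2]\qquad(k\le k_0). \tag{7}$$
Let $H=\{j:\theta_j>\theta_0\}$, so that $|H|\le m/\theta_0$. Define
$$T_0(D)=\gamma\sum_{j\in H}\theta_jd_j^{\otimes2},\qquad T_k(D)=\gamma^k\sum_{j\notin H}c_k(\theta_j)\,d_j^{\otimes2k}\quad(1\le k\le k_0).$$

**Lemma IV.3.** *If $\gamma\le m^{-\delta}$, then for all $D,D'\in\mathcal D$,*
$$\mathrm{KL}(P_D\|P_{D'})\lesssim\sum_{k=0}^{k_0}\|T_k(D)-T_k(D')\|^2+\gamma^2\sum_{j\in H}\|d_j-d'_j\|^2+\frac1N . \tag{8}$$

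*Proof.* By Lemma A.1(b), it suffices to bound the squared $W_2$ distance between the laws of $Dx+n/\sqrt2$ and $D'x+n/\sqrt2$.

For $j\notin H$, replace $x_j$ by a compound Poisson variable $\tilde x_j$ with jumps $\pm\sqrt\gamma\,\zeta_i$, each at rate $\theta_j\nu_i(\theta_j)/2$. The two variables have the same moments up to order $2k_0+1$. Their moments of order $2k_0+2$ are $O(\theta_j\gamma^{k_0+1})$. Taylor's formula in $L^1$ for $t\mapsto\phi_{1/2}(\cdot-td_j)$ shows that each replacement costs $O(\theta_j\gamma^{k_0+1})$ in total variation.

The total cost is $O(m\gamma^{k_0})$. Before and after the replacements, the norm of the vector has fourth moment $O(m^2)$. A maximal coupling and the Cauchy–Schwarz inequality bound the squared $W_2$ error by $O(m\sqrt{m\gamma^{k_0}})$. This is $O(1/N)$ by (6). The same holds for $D'$.

The columns outside $H$ now contribute a symmetric compound Poisson law. Its cumulant tensor of order $2k$ is $(2k-1)!!\,T_k(D)$ for $k\le k_0$, and has norm at most $Cm(C\gamma)^k$ for $k>k_0$. By Lemma IV.2, exchanging these columns for those of $D'$ has squared cost
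$$\lesssim\sum_{k=1}^{k_0}\|T_k(D)-T_k(D')\|^2+1/N .$$

To exchange the columns in $H$, condition on their indicators. We then compare centered Gaussian laws with covariances $A=\frac12I+\gamma\sum_{j\in H}b_jd_jd_j^T$ and the analogous $A'$. Since $A,A'\succeq\frac12I$, their distance is at most $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|$. Finally,
$$\mathrm E\|A-A'\|^2\le\|T_0(D)-T_0(D')\|^2+4\gamma^2\sum_{j\in H}\|d_j-d_j'\|^2 .$$
Convexity and the triangle inequality give (8). ∎

For the lower bounds we merge rare columns into groups. The *rate* of a group is the sum of its $\theta_j$.

**Lemma IV.4.** *Let $\tau\le N$ and $\Phi(\tau)\ge2$. There are a number $\vartheta\in[1/\tau,\max\{1,1/\tau\}]$ and $M_0\gtrsim\Phi(\tau)/\log m$ disjoint groups with rates in $[\vartheta,2\vartheta]$. Moreover, $M_0\vartheta\le m$.*

*Proof.* Each column with $\theta_j\ge1/\tau$ forms its own group. Pack the others greedily into groups with rates in $[1/\tau,2/\tau)$, leaving a total rate below $1/\tau$. This gives at least $(\Phi(\tau)-1)/2$ groups. Their rates lie in $O(\log m)$ intervals $[2^i/\tau,2^{i+1}/\tau)$ with $i\ge0$. Keep the most populated interval. The last claim follows from $s\le m$. ∎

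We now prove the results of Section III.

### Proof of Theorem III.1

Fix $D$. Call column $j$ rare if $q_j=\tau\theta_j<1$. Retain each rare column independently with probability $q_j$, and raise the activation probability of the retained ones to $1/\tau$. Retain all other columns unchanged. The expected number of retained columns is $\Phi(\tau)$.

Let $U$ record which rare columns are retained, and let $Q_U$ be the resulting law of a signal with noise $\phi_{1-\eta}$. Then $Q=\mathrm E\,Q_U$ satisfies $Q*\phi_\eta=P_D$.

Redrawing $U_j$ changes it with probability at most $2q_j$. Such a change adds or removes an independent summand $bad_j$, where $b$ is Bernoulli($1/\tau$). By Lemma A.1(a) and (c), its squared cost is at most
$$2\,\mathrm{KL}\big(\mathrm{law}(bad_j)*\phi_{1-\eta}\,\|\,\phi_{1-\eta}\big)\le2J_\eta(1/\tau).$$
Here we used data processing and $\|d_j\|\le1$. Coupling by common coefficients and noise also gives
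$$\mathrm E\,W_2^2(Q_U,Q_{U^S})\le\sum_{j\text{ rare}}2q_je^{-t}\,\frac\gamma\tau\le2s\gamma e^{-t}.$$
With $t=\lceil4B\log m\rceil$, Lemma IV.1 yields
$$\mathrm E\,W_2^2(Q,Q_U)\lesssim\Phi(\tau)J_\eta(1/\tau)\log m+\eta/N .$$

By Markov's inequality, some value of $U$ satisfies this bound up to a factor $3$ and retains at most $3\Phi(\tau)$ columns. Round these columns to an $m^{-2B}$-net of the unit ball which contains $0$. The squared cost is at most $3\Phi(\tau)\gamma m^{-4B}\le3\Phi(\tau)\eta/N$.

The rounded law is determined by the at most $\Phi(\tau)$ non-rare columns and a list of $\lfloor3\Phi(\tau)\rfloor$ further net points, padded with zeros. The indices of the retained rare columns are irrelevant, since their coefficients have the same law. After convolution with $\phi_\eta$, these laws thus form a family $\mathcal Q$ with $\log|\mathcal Q|\lesssim m\Phi(\tau)\log m$. Lemma A.1(b) and (3) finish the proof. ∎

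### Proof of Theorem III.2

*The case $\gamma\ge1$.* Put $\eta=1/\log m$, $g=\gamma/(1-\eta)$ and $\alpha=(1-\eta)^2/\gamma\le1$. Let $\varrho$ be the density ratio of $\mathcal N(0,1+g)$ to $\mathcal N(0,1)$. Write $\mathrm E_1$ and $\mathrm E_0$ for expectations under these two laws.

Jensen's inequality gives $\mathrm E_0\log(1-\vartheta+\vartheta\varrho)\le0$. Also $\log(1+u)\le u^\alpha/\alpha$ for $u\ge0$, and $\mathrm E_1\varrho^\alpha\le(1-\alpha g)^{-1/2}=\eta^{-1/2}$. Therefore
$$J_\eta(\vartheta)\le\vartheta\,\mathrm E_1\log(1+\vartheta\varrho)\lesssim\gamma\,\vartheta^{1+\alpha}\sqrt{\log m}. \tag{9}$$
Suppose $\gamma\le m$. Since $1\le\tau_\star\le N$ and $1/\gamma-\alpha\le2\eta$,
$$\gamma\,\tau_\star^{-1-\alpha}\le N^{2\eta}\,\gamma\,\tau_\star^{-1-1/\gamma}\lesssim m/N . \tag{10}$$
Theorem III.1 now gives $\mathcal C_N\lesssim1+m\Phi(\tau_\star)\log^3m$.

The remaining bounds follow by revealing $X=(x_1,\dots,x_N)$, as in [1]. Let $r$ be its rank, so that $\mathrm E\,r\le\min\{N,\Phi(N)\}$. Given $X$, the matrix $DX$ lies in a known space of dimension $mr$ and has squared norm at most $Z=\sum_i\|x_i\|_1^2$. Put $A=N\,\mathrm EZ\le m^{5B}$. Using $\log(1+Z)\le\log(1+A)+Z/A$, we get
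$$I(D;Y)\le I(D;Y\mid X)\le\tfrac m2\,\mathrm E\big[r\log(1+Z)\big]\lesssim m+m\min\{N,\Phi(N)\}\log m . \tag{11}$$
This supplies the term $N$ in (5). It also settles $\gamma\ge m$, where $\tau_\star\ge N/2$.

*The case $\gamma\le m^{-\delta}$.* For each term of (8), we partition $\mathcal D$ into $\exp(O(m(1+K)\log m))$ cells within which that term is $O(m(1+K)/N)$. Choosing one dictionary from each cell of the common refinement and applying (3) then proves the theorem.

Consider $T_k$ with $k\ge1$. The tensor $T_0$ is treated exactly like $T_1$. By (5), either $m^{2k-1}\le K$ or $\Phi(\tau_k)\le K$. In the first case, use a $1/N$-net of the ball of radius $2m$ in dimension $m^{2k}$.

In the second case, write $T_k=\sum_j\alpha_jd_j^{\otimes2k}$ with $0\le\alpha_j\le2\theta_j\gamma^k$. Retain term $j$ independently with probability $q_j=\min\{1,\tau_k\theta_j\}$, and give it weight $\alpha_j/q_j\le2$. The mean squared error is at most
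$$\sum_{0<q_j<1}\frac{\alpha_j^2}{q_j}\le\frac{4\gamma^{2k}}{\tau_k^2}\,\Phi(\tau_k)\le\frac{4mK}N .$$
So $T_k$ is within squared distance $12mK/N$ of a sum of at most $3K$ tensors $u^{\otimes2k}$ with $\|u\|\le2$. Rounding these vectors to an $N^{-2}$-net gives the required partition.

For the term involving $H$, note that
$$|H|\min\{1,\tau_1\}\lesssim\min\{m,\Phi(\tau_1)\}\le K .$$
If $\tau_1\ge1$, round the columns in $H$ to a $1/N$-net. If $\tau_1<1$, the term is always at most $4\gamma^2|H|=4(m/N)\tau_1^2|H|\lesssim mK/N$. ∎

### Proof of Corollary III.3

By Lemma A.2, an independent uniform vector has absolute inner product at least $1/2$ with some output vector with probability at most $2e^{-m/16}$. Lemma A.3 and the independence of the $u_l$ give $mM\lesssim\sum_lI(u_l;Y)\le\mathcal C_N$. ∎

### Proof of Theorem III.4

In each of three cases we choose $\tau$, apply Lemma IV.4, and keep $M\le M_0$ groups. All columns in group $l$ are set equal to $u_l$, where $u_1,\dots,u_M$ are independent uniform unit vectors. The other columns are zero. By independence,
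$$\mathcal C_N\ge\sum_{l=1}^MI(u_l;Y).$$
We bound the term $l=1$ by Lemma A.3. The same argument applies to every $l$.

Put $\lambda=\log^2m$. For a candidate direction $u$, write $g_l=\langle u,u_l\rangle$. Given the directions and the indicators,
$$\langle u,y\rangle\sim\mathcal N(0,1+V),\qquad V=\gamma\sum_lg_l^2\sum_{j\in\text{group }l}b_j . \tag{12}$$
If $u$ is independent of the dictionary, the $g_l$ are i.i.d. If $u=u_1$, then $g_1=1$ and the others are i.i.d.

*Case 1: $\gamma\ge\lambda$.* We may assume $\gamma\le m$, since lowering $\gamma$ to $m$ changes $K$ by at most a factor $2$. Take $\tau=\gamma N/(m\lambda)\ge1$ and $M=\lfloor\min\{M_0,N\}/\lambda\rfloor\gtrsim K/\log^5m$. Let
$$r=\lceil m/\gamma+M\vartheta\rceil\le3\min\{N\vartheta,m\}/\lambda .$$

In each signal, the coefficients of group $1$ sum to at least $\sqrt\gamma$ with probability at least $c\vartheta$. Let $\mathcal I$ index the first $r$ signals for which this happens, and let $\mathcal I$ be empty if there are fewer. Since $N\vartheta\ge\lambda$, it is nonempty with probability $1-o(1)$. Its entropy is at most $r\log N+1=o(m)$.

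Write $v=\sum_{i\in\mathcal I}y_i=Au_1+w$, where $w$ collects the other groups and the noise. If $\mathcal I$ is nonempty, then $A\ge r\sqrt\gamma$. The vector $w$ is independent of $u_1$, and
$$\mathrm E\|w\|^2\le r(m+2M\vartheta\gamma)\le2r^2\gamma .$$
So with probability at least $1/3$, the set $\mathcal I$ is nonempty, $\|w\|\le4r\sqrt\gamma$, and $\langle u_1,w\rangle\ge0$. On this event $\langle u_1,v\rangle\ge\|v\|/5>0$.

An independent uniform direction has the last property with probability at most $2e^{-m/50}$. Hence $I(u_1;Y,\mathcal I)\gtrsim m$. Subtracting the entropy of $\mathcal I$ gives $I(u_1;Y)\gtrsim m$.

*Case 2: $1\le\gamma<\lambda$.* Take $\tau=(N/m)^{\gamma/(1+\gamma)}\ge1$ and $M=\lfloor M_0/\lambda^3\rfloor\gtrsim K/\log^9m$. Put $m'=m/\lambda^2$ and $t^2=2\log(N/m')$, so that $1\le t^2\le\lambda$. Accept $u$ if $|\langle u,y_i\rangle|\ge t$ for at least $20m'$ signals.

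Let $u$ be independent of the dictionary and the data. We have $M\le N$, $\vartheta\le1$ and $M\vartheta\le m/\lambda^3$. By Lemma A.2, outside an event of probability $e^{-cm'}$,
$$\max_lg_l^2\le\lambda^{-2},\qquad2\vartheta\sum_lg_l^2\le\lambda^{-2}.$$
For such directions, (12) and $t^2\gamma\le\lambda^2$ give
$$\mathrm P\{|\langle u,y\rangle|\ge t\}\le e^{-t^2/2}\,\mathrm E\,e^{t^2V/2}\le\frac{m'}N\exp\Big(2\vartheta t^2\gamma\sum_lg_l^2\Big)\le\frac{em'}N .$$
By the Chernoff bound, $u$ is accepted with total probability at most $2e^{-cm'}$.

If $u=u_1$, then $V\ge\gamma$ whenever group $1$ is active, which has probability at least $\vartheta/2$. Given the directions, the count is binomial with mean at least
$$\frac{cN\vartheta}t\Big(\frac{m'}N\Big)^{1/(1+\gamma)}\ge\frac{cm'}t\,\lambda^{2\gamma/(1+\gamma)}\ge cm'\sqrt\lambda .$$
Thus $u_1$ is accepted with probability $1-o(1)$. It follows that $I(u_1;Y)\gtrsim m/\log^4m$.

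*Case 3: $\gamma\le m^{-\delta}$.* If $K\le2m/\theta_0$, take $k=1$, and note that $\min\{m,\Phi(\tau_1)\}\gtrsim K$. Otherwise, let $k\le B$ attain the maximum in (5) and delete the columns in $H$. This lowers $\Phi(\tau_k)$ by at most $K/2$. In both situations, the bound in (7) holds for this $k$ and every column in use.

Take $\tau=\tau_k$ and $M=\min\{M_0,m^{2k-1}\}\gtrsim K/\log m$. Then
$$\vartheta\gamma^k\ge\sqrt{m/N},\qquad\vartheta\gamma\le1 . \tag{13}$$
In the first situation, the second inequality follows from $\vartheta\le\max\{1,1/\tau_1\}$. In the other, it follows from $\vartheta\le m/M_0\lesssim\log m$.

Given the directions, let $\varphi(\omega)=\mathrm E\cos(\omega\langle u,y\rangle)=e^{-\omega^2/2}\,\mathrm E\,e^{-\omega^2V/2}$. For $0\le\omega\le1$, Taylor's formula gives
$$\log\varphi(\omega)+\frac{\omega^2}2=\sum_{i=1}^{k_0}\frac{(-\gamma\omega^2/2)^i}{i!}\sum_lg_l^{2i}\sum_{j\in\text{group }l}c_i(\theta_j)+O(s\gamma^{k_0+1}).$$
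Evaluate this at $\omega=1/k_0,2/k_0,\dots,1$ and invert the Vandermonde matrix. By (6), a fixed linear combination $F$ of the left sides satisfies
$$F=\vartheta\gamma^kZ+O(1/N),\qquad Z=\sum_lw_lg_l^{2k},$$
where $w_l=\vartheta^{-1}\sum_{j\in\text{group }l}c_k(\theta_j)\in[1/2,4]$.

Suppose $\sum_lg_l^2\le2M/m+2$. Jensen's inequality, (13) and $M\vartheta\le m$ then give $\varphi(\omega)\ge e^{-5}$. Define $\widehat F$ by replacing each $\varphi(\omega)$ with its empirical mean, clipped from below at $e^{-5}$. By Hoeffding's inequality and (13),
$$\big|\widehat F/(\vartheta\gamma^k)-Z\big|\le1/10$$
outside an event of probability $e^{-cm}$.

Let $z_0$ be the mean of $Z$ for an independent direction $u$. Since $M\le m^{2k-1}$, Lemma A.2 shows that each of the following holds with probability $1-O(e^{-cm})$:

* If $u$ is independent, then $\sum_lg_l^2\le2M/m+2$ and $Z\le z_0+1/10$.
* If $u=u_1$, then $\sum_lg_l^2\le2M/m+2$ and $Z\ge z_0+2/5$.

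Accept $u$ if $\widehat F/(\vartheta\gamma^k)\ge z_0+1/4$. Lemma A.3 gives $I(u_1;Y)\gtrsim m$. ∎

### Proof of Theorem III.5

*Capacity.* We first show that
$$m^{1-\delta}K\le\mathcal C_N\le m^{1+\delta}K. \tag{14}$$
Apply Theorems III.2 and III.4 with $\delta'=\delta/(2B)$. Only the range $m^{-\delta'}<\gamma<1$ remains. There both $K$ and $\mathcal C_N$ are nondecreasing in $\gamma$. Taking $k=B$ in (5) shows that the values of $K$ at the two endpoints differ by at most the factor $m^{\delta/2}$. This proves (14).

*Risk.* The bound $NR_N\le\mathcal C_N$ is part of (4). For the lower bound we pass to a submodel whose capacity is still growing at sample size $N$. Put $\epsilon=\delta/15$.

Let $\tau$ be the argument of $\Phi$ in the expression which attains $K$ in (5). Keep only the columns in the $M_0\gtrsim K/\log m$ groups of Lemma IV.4. Let $s'\ge M_0\vartheta$ be their total rate. Each remaining $\theta_j$ is at most $2\vartheta$, so the new function $\Phi'$ satisfies
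$$\min\{s't,\ M_0/2\}\le\Phi'(t)\le s't .$$
Let $\bar K(N,\gamma)$ denote (5) with $\Phi(t)$ replaced by $s't$. At every sample size and SNR, the effective number of atoms of the submodel lies between $\min\{\bar K,M_0/2\}$ and $\bar K$. At the original parameters, $\bar K\gtrsim K/\log m$. Moreover, $\bar K$ is continuous in $\gamma$ and tends to zero with $\gamma$.

Choose $K_1\in\{Km^{-4\epsilon},Km^{-8\epsilon}\}$ such that $[K_1,K_1m^{3\epsilon}]$ contains no odd power of $m$. This is possible because the two intervals are disjoint and together span a ratio below $m^2$. Choose $\gamma'\le\gamma$ with $\bar K(N,\gamma')=K_1$.

The interval $[K_1,K_1m^{3\epsilon}]$ lies below both $N$ and $M_0/2$. So the expression attaining $\bar K(N,\gamma')$ equals $s'\tau_\star$ or $s'\tau_k$, and its cap exceeds $K_1m^{3\epsilon}$. Both $\tau_\star$ and $\tau_k$ grow at least like $\sqrt N$. At SNR $\gamma'$, the submodel therefore has $K_1\ge m^\epsilon$ effective atoms at sample size $N$, and at least $K_1m^{3\epsilon}$ at sample size $N'=\lceil Nm^{6\epsilon}\rceil$.

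Apply (14) to the submodel, with $(B+1,\epsilon)$ in place of $(B,\delta)$. By (4) and the monotonicity of the risk,
$$R_N\ge\frac{m^{1+2\epsilon}K_1-m^{1+\epsilon}K_1}{N'}\ge\frac{m^{1-15\epsilon}K}N=\frac{m^{1-\delta}K}{N}.$$
∎

### Proof of Proposition III.6

*Lower bound.* Take $\theta_j=s/p$. Cases 1 and 2 above use independence of the indicators in three places: the probability that a group is active, the bound on $\mathrm E\,e^{t^2V/2}$, and the bound on $\mathrm E\|w\|^2$. The indicators of a uniform subset are negatively associated [23], meaning that increasing functions of disjoint sets of them have nonpositive covariance. This preserves the first two bounds. It also preserves the third, since the probability that the coefficients of group $1$ sum to at least $\sqrt\gamma$ is increasing in the indicators of that group.

*Upper bound.* The bound (11) remains valid, so assume $\gamma\le m$. If $p\le2s\tau_\star$, round all columns to an $m^{-2B}$-net and use (3).

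Otherwise, draw the $s$ active indices with replacement. On average this alters at most $s^2/p$ of them. The squared $W_2$ cost is thus at most $4\gamma s^2/p\le2(m/N)s\tau_\star$.

Now let each of the $s$ draws choose uniformly from its own list of $L=\lceil2\tau_\star\rceil$ independent uniform indices. Apply Lemma IV.1 to the $sL$ list entries, with noise $\phi_{1-\eta}$ and $\eta=1/\log m$. The last term in that lemma is $O(s\gamma e^{-t})$. Changing one entry changes a mixture component of weight $1/L$ in one summand.

If $\gamma\ge\log m$, the squared cost of this change is at most $4\gamma/L\lesssim m/N$. If $\gamma<\log m$, convolve that summand with the noise. Its unchanged components then dominate $\rho\,\phi_{1-\eta}$, where $\rho=1/(2\sqrt{1+g})$ and $g=\gamma/(1-\eta)$. Move only this Gaussian mass and the changed component. Lemma A.1(c), the triangle inequality, (9) and (10) bound the squared cost by
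$$8J_\eta\Big(\frac1{1+\rho L}\Big)\lesssim\frac mN\log^{3/2}m .$$
Rounding the $sL$ listed columns, as in the proof of Theorem III.1, gives $\mathcal C_N\lesssim ms\tau_\star\log^4m$. ∎

## V. Conclusion

For Bernoulli–Gaussian coefficients, the capacity of the dictionary channel and the minimax prediction risk are both governed by the effective number of atoms in (5). Revealing the coefficients is essentially harmless when the SNR per coefficient exceeds $\log m$. At fixed SNR, the information about a large dictionary grows only as a fractional power of the sample size. At low SNR it grows in steps.

Our results are information-theoretic, and we have not given efficient estimators. We have also not proved a matching lower bound for non-Gaussian amplitudes, or treated exactly sparse supports when $\gamma<1$.

## Appendix: Technicalities

**Lemma A.1.** *For distributions on $\mathbb R^m$ with finite second moments:*

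*(a) $W_2^2$ is jointly convex, and $W_2(P*R,Q*R)\le W_2(P,Q)$.*

*(b) $\mathrm{KL}(P*\phi_v\|Q*\phi_v)\le W_2^2(P,Q)/(2v)$.*

*(c) $W_2^2(P,\phi_v)\le2v\,\mathrm{KL}(P\|\phi_v)$.*

*(d) For a stationary reversible Markov chain $(Z_t)$ on a finite set and any map $z\mapsto Q_z$,*
$$\mathrm E\,W_2^2(Q_{Z_0},Q_{Z_t})\le t\,\mathrm E\,W_2^2(Q_{Z_0},Q_{Z_1}).$$

*Proof.* Part (a) follows by combining couplings. Part (b) follows from joint convexity of the divergence under an optimal coupling. Part (c) is Talagrand's inequality [24]. Part (d) follows from [17, Theorem 1], since Euclidean space has Markov type $2$ with constant $1$ [16]. ∎

**Lemma A.2.** *Let $g_1,\dots,g_M$ be the first coordinates of independent uniform unit vectors in $\mathbb R^m$. Then $\mathrm Eg_1^2=1/m$ and $\mathrm P\{|g_1|\ge t\}\le2e^{-mt^2/2}$. For $k\le B$ and weights $w_l\in[0,4]$,*
$$\mathrm P\Big\{\Big|\sum_lw_l(g_l^{2k}-\mathrm Eg_l^{2k})\Big|\ge t\Big\}\le2\exp\Big(-c\min\Big\{\frac{m^{2k}t^2}M,\ mt^{1/k}\Big\}\Big).$$

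*Proof.* The first claims are standard. By [25], a sum of $M$ independent centered variables with $\mathrm E\exp(|X_l/A|^{1/k})\le2$ exceeds $t$ in absolute value with probability at most $2\exp(-c\min\{t^2/(MA^2),(t/A)^{1/k}\})$. Apply this with $A=Cm^{-k}$. ∎

**Lemma A.3.** *Suppose an event has probability at least $\pi_1$ under the joint law of $(u,Z)$, and at most $\pi_0\le1$ under the product of the marginals. Then $I(u;Z)\ge\pi_1\log(1/\pi_0)-\log2$.*

*Proof.* Apply the data processing inequality to the indicator of the event. ∎
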